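# A SOLVABLE CRITICAL ENSEMBLE FOR EACH OF DYSON'S THREE CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ensemble of Moshe, Neuberger and Shapiro is extended to real symmetric and quaternion self-dual matrices, by averaging over Dyson's circular ensembles, and is solved exactly. In the critical scaling, at every coupling and energy, the levels converge to an explicit Pfaffian process with Wigner–Dyson repulsion and linear number variance. The same process governs Gaussian inverse-square band matrices with independent entries and any fixed bandwidth, when the sites are a typical frozen configuration of Gaudin's gas.

---

Dyson's classification$^{[1]}$ divides random Hamiltonians into three classes, labelled by $\beta=1,2,4$. At the Anderson transition each class is expected to show level statistics that are neither Wigner–Dyson nor Poisson$^{[2]}$. Close levels repel with exponent $\beta$, large gaps are exponentially rare, and the variance of the number of levels in a long interval is a fraction $0<\chi<1$ of its mean.

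For $\beta=2$, Moshe, Neuberger and Shapiro$^{[3]}$ (MNS) found an invariant ensemble with such statistics. Its levels are free fermions at finite temperature, and its scaling limits have been established rigorously$^{[4]}$. It is closely related to the critical power-law band matrices$^{[5]}$, whose level statistics have been computed perturbatively at small and large bandwidth$^{[6,7]}$. For power-law band matrices in the fully delocalized regime, Wigner–Dyson statistics have been proved$^{[8]}$.

We ask here for an exact solution in the two classes with time-reversal symmetry, a problem left open in Ref. [3]. García-García and Verbaarschot$^{[9]}$ replaced the MNS average over $U(N)$ by one over $O(N)$. This leads to the Calogero–Sutherland gas at finite temperature, whose correlation functions they were unable to obtain. Work on $\beta=1,4$ has therefore used a conjectured low-temperature kernel$^{[10]}$. For $\beta=1$ the resulting compressibility departs from numerical data at intermediate coupling$^{[11]}$.

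Our starting point is that $O(N)$ is not the natural space to average over. The auxiliary matrix is meant to select a preferred basis, but a generic orthogonal matrix has no real eigenbasis. A *symmetric unitary* matrix does have one, and a self-dual unitary matrix has a quaternion eigenbasis. With these choices the model becomes solvable. We determine its local limit at every critical coupling (Theorems 1–3), and show that the limit survives when the preferred basis is frozen (Theorem 4). The case $\beta=2$ is carried along; for a Gaussian potential, that case of Theorems 1 and 2 is due to Refs. [3,4].

For $\beta=1$, let $H$ be real symmetric of size $N$, and put $M^R=M^T$ and $\mathrm{tr}=\mathrm{Tr}$. For $\beta=4$, put $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, $M^R=(1\otimes J)M^T(1\otimes J)^{-1}$ and $\mathrm{tr}=\frac12\mathrm{Tr}$. In this case $H=H^R$ is Hermitian of size $2N$, and each Kramers pair is counted once. In both cases $dU$ is the circular ensemble, that is, the law of $U=Q^RQ$ with $Q$ Haar unitary. For $\beta=2$, $H$ is Hermitian, $\mathrm{tr}=\mathrm{Tr}$, and $dU$ is Haar measure. The ensemble is

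$$
P(H,U)\,dH\,dU\;\propto\;e^{-\mathrm{tr}\,V(H)}\;e^{-b\,\mathrm{tr}([U,H][U,H]^\dagger)}\,dH\,dU,\qquad b>0. \tag{1}
$$

We assume throughout that $V$ is real and continuous, and that $e^{-V/2}$ and its weak derivative are square integrable. Write $w=e^{-V}$. Levels will be measured in units of $1/L$, where

$$
L=\sqrt{8b}\quad(\beta=1),\qquad L=\sqrt{4b}\quad(\beta=2,4).
$$

A $2\times2$ kernel $\Gamma$ is called self-dual if the matrices with blocks $\Gamma(\xi_i,\xi_j)J$ are antisymmetric. The Pfaffian of such a matrix is the quaternion determinant$^{[12]}$ $\mathrm{qdet}[\Gamma(\xi_i,\xi_j)]$. For $\beta=2$ all kernels are scalar and qdet means det. With $a(s)=se^{-s^2/4}$, define

$$
\Lambda_1(s)=-\begin{pmatrix}0&\mathrm{sgn}\,s\\ \mathrm{erf}(s/2)&0\end{pmatrix},\qquad
\Lambda_2(s)=e^{-s^2/4},\qquad
\Lambda_4=\begin{pmatrix}a'&a\\a''&a'\end{pmatrix}. \tag{2}
$$

**Theorem 1.** *The eigenvalues of $H$ in (1) have density proportional to $F_\beta(Lx_1,\dots,Lx_N)\prod_i w(x_i)$. Here $F_\beta$ is symmetric, and for $\xi_1<\dots<\xi_N$,*

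$$
F_1=\mathrm{Pf}\Big[\mathrm{erf}\,\frac{\xi_j-\xi_i}{2}\Big],\qquad
F_\beta=\mathrm{qdet}\,[\Lambda_\beta(\xi_i-\xi_j)]\quad(\beta=2,4). \tag{3}
$$

*For $\beta=1$ and odd $N$, a point $\xi_{N+1}=+\infty$ is appended.*

*Proof.* For $\beta=2$ this is the Harish-Chandra–Itzykson–Zuber (HCIZ) formula$^{[13]}$, as in Ref. [3]. For $\beta=1,4$ put $M=QHQ^\dagger$. Then $\mathrm{tr}(UHU^\dagger H)=\mathrm{tr}(MM^R)$, so that

$$
\mathrm{tr}([U,H][U,H]^\dagger)=\mathrm{tr}(M-M^R)^2 .
$$

The right side is four times the squared distance from $M$ to the space of Hermitian matrices $G=G^R$. Since $4b\,\mathrm{tr}=\frac12L^2\,\mathrm{Tr}$, a Gaussian integral over that space gives

$$
\int dU\,e^{-b\,\mathrm{tr}([U,H][U,H]^\dagger)}\;\propto\;\int dG\int dQ\;e^{-\frac12\mathrm{Tr}(LQHQ^\dagger-G)^2}. \tag{4}
$$

Integrals of this kind were evaluated by Mehta and Pandey for a different problem$^{[14]}$, and we follow their method. Let $\xi_i=Lx_i$, let $\sigma_j$ be the eigenvalues of $G$, and put

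$$
h(s)=\frac{e^{-s^2/2}}{\sqrt{2\pi}},\qquad g(s)=(h*h)(s)=\frac{e^{-s^2/4}}{\sqrt{4\pi}}.
$$

For $\beta=1$, HCIZ makes the inner integral in (4) a constant times $\det[h(\xi_i-\sigma_j)]/\Delta(\xi)\Delta(\sigma)$. The two Vandermonde determinants cancel the Jacobians of $dH$ and $dG$. What remains is

$$
\int_{\sigma_1<\dots<\sigma_N}\det[h(\xi_i-\sigma_j)]\,d\sigma=F_1(\xi), \tag{5}
$$

by de Bruijn's first formula$^{[15]}$.

For $\beta=4$ all eigenvalues are double. The confluent form of HCIZ gives $\det[\partial_\xi^k\partial_\sigma^l h(\xi_i-\sigma_j)]/\Delta(\xi)^4\Delta(\sigma)^4$, with $k,l\in\{0,1\}$, and the Jacobians cancel again. By de Bruijn's second formula, the $\sigma$ integral is proportional to $\mathrm{Pf}[\partial_1^k\partial_2^lA(\xi_i,\xi_j)]$, where

$$
A(\xi,\xi')=\int\big[h(\xi-\sigma)\,\partial_\sigma h(\xi'-\sigma)-h(\xi'-\sigma)\,\partial_\sigma h(\xi-\sigma)\big]d\sigma\;\propto\;a(\xi'-\xi).
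$$

The blocks of this matrix are a constant times $\Lambda_4(\xi_i-\xi_j)J$. ∎

By the Karlin–McGregor formula$^{[15]}$, the integrand in (5) is nonnegative, and $F_1$ is the probability that Brownian motions started at the $\xi_i$ do not meet before time one. In particular $F_1$ decreases when a point is added. Thus the levels are the endpoints of non-intersecting paths with two free ends. A discrete Pfaffian system of this type is the free boundary Schur process$^{[16]}$.

To describe the local limit, introduce for each $z>0$ the occupation number

$$
n(p)=\frac{\tau(p)}{1+\tau(p)},\qquad
\tau(p)=e^{-p^2}\times\begin{cases}4z^2\,p^{-2},&\beta=1,\\ 2\sqrt\pi\,z,&\beta=2,\\ 8\sqrt\pi\,z\,p^{2},&\beta=4.\end{cases} \tag{6}
$$

With $c_1=c_2=1$ and $c_4=\frac12$, put

$$
S(s)=c_\beta\int\frac{dp}{2\pi}\,n(p)e^{ips},\qquad
I(s)=\int_0^sS-\tfrac12\delta_{\beta1}\,\mathrm{sgn}\,s,\qquad
K=\begin{pmatrix}S&I\\S'&S\end{pmatrix}. \tag{7}
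$$

For $\beta=2$ set $K=S$. Every entry of $K$ decays faster than any power, because $n$ is a Schwartz function with $n(0)=1$ for $\beta=1$ and $n(0)=0$ for $\beta=4$. The density $\rho(z)=S(0)$ increases continuously and strictly from $0$ to $\infty$, and $\rho(z)\le z$.

**Theorem 2.** *Let $N\to\infty$ with $N/L\to\gamma\in(0,\infty)$, and define $z_0$ by*

$$
\int\rho\big(z_0w(x)\big)\,dx=\gamma . \tag{8}
$$

*For every real $E$, the points $L(x_i-E)$ converge in distribution to the stationary point process $\mathcal X_{\beta,z}$ with correlation functions $\mathrm{qdet}[K(\xi_i-\xi_j)]$, where $z=z_0w(E)$.*

So the kernels have the usual Wigner–Dyson structure, but the Boltzmann weight in the Fermi function acquires a factor $p^{-2}$ or $p^2$.

As in Ref. [3], it is convenient to pass to the grand canonical ensemble; we return to fixed $N$ afterwards. For a bounded self-dual kernel $\Gamma$ and an integrable weight $W$, put

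$$
\Xi[W]=\sum_{k\ge0}\frac1{k!}\int F_\beta\prod_{i=1}^kW(\xi_i)\,d\xi_i,\qquad
D(\Gamma,W)=\sum_{k\ge0}\frac1{k!}\int\mathrm{qdet}[\Gamma(\xi_i,\xi_j)]\prod_{i=1}^kW(\xi_i)\,d\xi_i .
$$

Hadamard's bound $|\mathrm{qdet}|\le(Ck)^{k/2}$ gives convergence, and will justify taking limits term by term. The square of $D(\Gamma,W)$ is the Fredholm determinant$^{[12]}$ $\det(1+\Gamma W)$. For $\beta=2$, $D$ itself is this determinant.

Write $D[W]=D(\Lambda_\beta,W)$. Then $D[W]=\Xi[W]$ for $\beta=2,4$. For $\beta=1$ the blocks $\Lambda_1J$ are diagonal, so the Pfaffian factorizes, and $\mathrm{Pf}[\mathrm{sgn}(j-i)]=1$. Hence $D[W]$ is the sum of the even terms of $\Xi[W]$.

If $W\ge0$ then $D[W]\ge1$, so the resolvent kernel $R=(1+\Lambda W)^{-1}\Lambda$ exists and is bounded and self-dual. Multiplicativity of Fredholm determinants gives, for bounded $\phi$,

$$
D[W\phi]=D[W]\;D\big(R,\,W(\phi-1)\big). \tag{9}
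$$

The ensemble with partition function $D[W]$ therefore has correlation functions $\mathrm{qdet}[R(\xi_i,\xi_j)]\prod_iW(\xi_i)$. Its density is $Wr$, where $r(\xi)$ is the scalar $R(\xi,\xi)$.

For a constant weight $W=z$ the resolvent is found by Fourier transformation. Put $B=z\hat\Lambda(p)$.

- For $\beta=2$, $B=\tau$, so $B(1+B)^{-1}=n$.
- For $\beta=4$, $a=-4\sqrt\pi g'$. Thus $B$ is $\tau$ times the projection $\frac12\begin{pmatrix}1&1/ip\\ip&1\end{pmatrix}$, and $B(1+B)^{-1}$ is $n$ times that projection.
- For $\beta=1$, $B=-\frac{2z}{ip}\begin{pmatrix}0&1\\e^{-p^2}&0\end{pmatrix}$ and $B^2=-\tau$. Hence

$$
B(1+B)^{-1}=n+(1-n)B=\begin{pmatrix}n&2z(n-1)/ip\\ ipn/2z&n\end{pmatrix}. \tag{10}
$$

In each case the result is the transform of $K$. The factors $2z$ in (10) are removed by a constant diagonal conjugation, which does not change quaternion determinants and which we leave understood. The following lemma shows that a slowly varying weight gives the same answer.

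**Lemma 1.** *Let $W$ be integrable, $0\le W\le\bar W$, and put $\eta=\|(\sqrt W)'\|_2$. There are $\eta_0,C>0$, depending only on $\bar W$, such that $|R|\le C$ when $\eta\le\eta_0$. If $\eta\to0$ and $W(0)\to z>0$ along a sequence, then $zR(\xi,y)\to K(\xi-y)$ pointwise.*

*Proof.* Along such a sequence $W\to z$ locally uniformly, since $|\sqrt{W(\xi)}-\sqrt{W(0)}|\le\eta|\xi|^{1/2}$.

*The cases $\beta=2,4$.* Let $h$ also denote convolution with $h$. Then $\Lambda_4=\mathcal A\mathcal B$, where

$$
\mathcal A\psi=(h\psi,\partial h\psi),\qquad \mathcal B(m_1,m_2)=-4\sqrt\pi\,h\partial(\partial m_1+m_2).
$$

It follows that $R=\mathcal A(1+T)^{-1}\mathcal B$ and $\det(1+\Lambda_4W)=\det(1+T)$, with

$$
T=\mathcal BW\mathcal A=T_0+T_1,\qquad T_0=8\sqrt\pi\,(\partial h)^*W(\partial h)\ge0,\qquad T_1=-4\sqrt\pi\,h\partial\,W'h. \tag{11}
$$

Since $h$ maps $L^2$ to $L^\infty$, we have $\|T_1\|\le C\|W'\|_2\le C\eta$. Since $T_1$ is an integral of rank one operators, its trace norm satisfies $\|T_1\|_{\rm tr}\le C\|W'\|_1$.

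For small $\eta$, therefore, $\|(1+T)^{-1}\|\le2$. The kernels of $\mathcal A$ and $\mathcal B$ are translates of fixed square integrable functions, so $|R|\le C$. Along the sequence $T$ converges strongly to its value at $W=z$. So does $(1+T)^{-1}$, and $R$ converges pointwise. For $\beta=2$ the same argument applies with $T=T_0=2\sqrt\pi\,hWh$.

*The case $\beta=1$.* Here $\Lambda$ does not decay, and we use an energy estimate. Fix $y$ and a standard basis vector $e$, and put $u=R(\cdot,y)e$. The equation $u+\Lambda Wu=\Lambda(\cdot-y)e$ gives

$$
u_1'=2Wu_2-2e_2\delta_y,\qquad u_2'=2g*(Wu_1)-2e_1g(\cdot-y),\qquad u(+\infty)=-u(-\infty). \tag{12}
$$

Let $\mathcal E=\int W(u_1^2+u_2^2)$, which is finite. We will use

$$
\iint g(\xi-\xi')\big(\sqrt{W(\xi)}-\sqrt{W(\xi')}\big)^2d\xi\,d\xi'\le\eta^2\int s^2g(s)\,ds=2\eta^2. \tag{13}
$$

By the boundary condition, $u_2$ vanishes somewhere in $[-\infty,\infty]$. Likewise $u_1$ either vanishes somewhere or changes sign at its jump, which has size at most 2. Away from $y$, the derivative $(u_1^2)'=4Wu_1u_2$ has $L^1$ norm at most $2\mathcal E$. By (13) and the Cauchy–Schwarz inequality,

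$$
\|u_2\|_\infty^2\le\int|(u_2^2)'|\le4\mathcal E+4\big(1+\eta\sqrt{2\mathcal E}\big)\|u_2\|_\infty .
$$

For $\eta\le1$ we conclude that

$$
\|u_1\|_\infty+\|u_2\|_\infty\le C(1+\sqrt{\mathcal E}). \tag{14}
$$

The boundary condition also gives $\int(u_1u_2)'=0$, that is,

$$
\int Wu_2^2+\int u_1\;g*(Wu_1)=e_2u_2(y)+e_1(g*u_1)(y).
$$

Put $v=\sqrt W u_1$. After symmetrization, (13) shows that the second integral differs from $\langle v,g*v\rangle$ by at most $\eta^2\|u_1\|_\infty^2$. Hence

$$
\int Wu_2^2+\langle v,g*v\rangle\le C(1+\sqrt{\mathcal E})+C\eta^2\mathcal E. \tag{15}
$$

The frequencies $|p|\le1$ of $v$ are controlled by $\langle v,g*v\rangle$, because $\hat g=e^{-p^2}$. For $|p|\ge1$ we divide by $ip$ the Fourier transform of

$$
v'=2W^{3/2}u_2+(\sqrt W)'u_1-2e_2\sqrt{W(y)}\,\delta_y .
$$

The two ranges together give

$$
\|v\|_2^2\le C\Big(1+\langle v,g*v\rangle+\int Wu_2^2+\eta^2\|u_1\|_\infty^2\Big).
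$$

With (14) and (15) this yields $\mathcal E\le C(1+\sqrt{\mathcal E})+C\eta^2\mathcal E$. For small $\eta$ it follows that $\mathcal E\le C$, and then $|R|\le C$ by (14).

By (12), the functions $u_2$ and $u_1+e_2\,\mathrm{sgn}(\cdot-y)$ are now uniformly bounded and uniformly Lipschitz. Every subsequential limit of $u$ solves the differential equations in (12) with $W=z$. It lies in $L^2$ by Fatou's lemma, since $z>0$. Fourier transformation shows that there is only one such solution, the one given by (10). ∎

We now return to fixed $N$. Put $W_N(\xi)=w(E+\xi/L)$, for which $\eta=O(L^{-1/2})$. Let $\phi=e^{\epsilon f}$, with $f$ real, smooth and compactly supported. Define

$$
\mathcal P(z)=\int_0^z\rho(t)\frac{dt}t,\qquad \Psi(t)=\int\mathcal P\big(tw(x)\big)\,dx .
$$

Lemma 1 and (9) show that, whenever $t_N\to z_0$,

$$
\frac{D[t_NW_N\phi]}{D[t_NW_N]}\to D(K,\phi-1). \tag{16}
$$

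The correlation functions converge as well, with Hadamard's bound. So $\mathcal X_{\beta,z}$ exists and is determined by them.

The lemma also shows that $D[tW_N\phi]/D[tW_N]$ stays between two positive constants for bounded $t>0$. The upper bound is Hadamard's and the lower bound is Jensen's inequality. Applied at every energy, the lemma gives

$$
L^{-1}\,t\partial_t\log D[tW_N]=\int tw(x)\,r\big(L(x-E)\big)\,dx\to\int\rho\big(tw(x)\big)\,dx ,
$$

with the left side at most $Ct$. Finally $D[W]\le\Xi[W]\le(1+\|W\|_1)D[W]$, because $F_1$ decreases when a point is added. Combining these facts,

$$
L^{-1}\log\Xi[tW_N\phi]\to\Psi(t), \tag{17}
$$

locally uniformly in $t>0$.

**Lemma 2.** *Let $W=t_NW_N\phi$, with $t_N\to z_0$ and $|\epsilon|$ sufficiently small. Let $Z(\zeta)=\Xi[\zeta W]/\Xi[W]$ be the generating function of the number of points, and let $\Sigma^2$ be the variance of that number. For large $N$, $Z$ has no zeros in $|\zeta-1|<\frac12$, and*

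$$
|Z(e^{i\alpha})|\le C\exp\big[-\tfrac12\Sigma^2(1-\cos\alpha)\big]. \tag{18}
$$

*Proof.* Both claims hold for a generating polynomial with only negative zeros. Such a polynomial is a product of factors $1-q+q\zeta$, and $|1-q+qe^{i\alpha}|^2=1-2q(1-q)(1-\cos\alpha)$. The claims pass to locally uniform limits. This settles $\beta=2$, where $\Xi[\zeta W]=\det(1+\zeta T_0)$.

For $\beta=1$ we use a theorem of Purbhoo$^{[17]}$. Call a polynomial stable if it is zero or has no zero with all variables in the open upper half plane. The theorem states that, if all minors of a square matrix $\mathsf P$ are nonnegative, then the linear map

$$
\prod_{j\in\mathsf J}\zeta_j\;\mapsto\sum_{|\mathsf I|=|\mathsf J|}\det\mathsf P_{\mathsf I\mathsf J}\prod_{i\in\mathsf I}\zeta_i
$$

preserves stability of multiaffine polynomials. Applying it to $\prod_j(1+\zeta_j)$ shows that $\sum_{|\mathsf I|=|\mathsf J|}\zeta^{|\mathsf I|}\det\mathsf P_{\mathsf I\mathsf J}$ has only negative zeros.

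Divide $[-m,m]$ into cells of length $1/m$. Let $\mathsf P_{ij}$ be the integral of $W(\xi)h(\xi-\sigma)$ over $\xi$ in the $i$th cell and $\sigma$ in the $j$th. Its minors are nonnegative, because the integrand of (5) is. The resulting polynomial is the contribution to $\Xi[\zeta W]$ from configurations in which the $\xi_i$ occupy distinct cells, as do the $\sigma_j$. It converges to $\Xi[\zeta W]$ locally uniformly as $m\to\infty$.

For $\beta=4$, small $\epsilon$ and large $N$ ensure $\|T_1\|\le\frac12$ and $\|T_1\|_{\rm tr}\le C$ in (11). On the disc $|\zeta-1|\le\frac12$,

$$
\Xi[\zeta W]^2=\det(1+\zeta T_0)\,\det\big(1+\zeta(1+\zeta T_0)^{-1}T_1\big).
$$

The perturbation in the last determinant has norm at most $\frac34$ and bounded trace norm. That determinant therefore has a bounded analytic logarithm, and $Z$ has no zeros in the disc. If $\lambda_k\ge0$ are the eigenvalues of $T_0$, this bound and Cauchy's estimate give

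$$
\Xi[W]^2\ge c\prod_k(1+\lambda_k),\qquad 2\Sigma^2=\sum_k\frac{\lambda_k}{(1+\lambda_k)^2}+O(1).
$$

For $\zeta=e^{i\alpha}$, factor out of $1+\zeta T$ those eigenvalues of the normal operator $1+\zeta T_0$ whose modulus exceeds one. What is left is a contraction plus an operator of trace norm at most $\|T_1\|_{\rm tr}$. By Weyl's inequality for singular values, its determinant has modulus at most $e^{\|T_1\|_{\rm tr}}$. Thus

$$
|\Xi[e^{i\alpha}W]|^2\le C\prod_k\max\big(1,|1+e^{i\alpha}\lambda_k|\big).
$$

Now $\max(1,|1+e^{i\alpha}\lambda|)^2\le(1+\lambda)^2-\lambda(1-\cos\alpha)$, and (18) follows. ∎

*Proof of Theorem 2.* The functions $L^{-1}\log Z$ are analytic in $|\zeta-1|<\frac12$ and vanish at the centre. By (17) their real parts are bounded above, and they converge on the real axis. By the Borel–Carathéodory and Vitali theorems, all their derivatives converge.

Hence the $k$th cumulant of the number of points is $L(\kappa_k+o(1))$, where $\kappa_k=(t\partial_t)^k\Psi(z_0)$ does not depend on $\phi$. From (6) and (8), $\kappa_1=\gamma$ and $\kappa_2>0$.

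For $\beta=1$, (18) at $\alpha=\pi$ now gives $\Xi[W]=(2+o(1))D[W]$. So in all three classes (16) holds with $\Xi$ in place of $D$, for every sequence $t_N\to z_0$.

Choose $t_N$ so that the mean number of points is exactly $N$ when $\phi=1$. Since $\log\Xi$ is convex in $\log t$, (17) shows that this is possible for large $N$ and that $t_N\to z_0$. Let $N_\phi$ be the mean for the weight $t_NW_N\phi$. Compare the logarithms of the ratio $\Xi[tW_N\phi]/\Xi[tW_N]$ at $t=t_N$ and at $t=t_Ne^{1/\sqrt L}$. Their difference tends to zero, while Taylor's formula shows that it equals $(N_\phi-N)/\sqrt L+o(1)$. Thus $N_\phi-N=o(\sqrt L)$.

By (18) and dominated convergence, the probability of having exactly $N$ points is

$$
\pi_\phi=\int_{-\pi}^{\pi}Z(e^{i\alpha})e^{-iN\alpha}\frac{d\alpha}{2\pi}=\frac{1+o(1)}{\sqrt{2\pi\kappa_2L}} .
$$

The same holds for $\pi_1$. Consequently, in the ensemble (1),

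$$
\mathbb E\prod_i\phi\big(L(x_i-E)\big)=\frac{\Xi[t_NW_N\phi]}{\Xi[t_NW_N]}\,\frac{\pi_\phi}{\pi_1}\to D(K,\phi-1).
$$

So the moment generating function of every smooth compactly supported linear statistic converges near the origin to that of $\mathcal X_{\beta,z}$. This implies convergence of the point processes. ∎

The limit has the three features expected at a mobility edge, at every value of the coupling.

**Theorem 3.** *For $\beta=1,2,4$ and every $z>0$, the process $\mathcal X_{\beta,z}$ has the following properties.*

*(a) Its two-point function is asymptotic to a positive multiple of $|s|^\beta$ as the separation $s\to0$.*

*(b) The number of points in an interval of length $\ell$ has variance $\chi\rho\ell+O(1)$, where*

$$
\chi=\frac{z\rho'(z)}{\rho(z)}=(1+\delta_{\beta1})\,\frac{\int n(1-n)\,dp}{\int n\,dp}. \tag{19}
$$

*One has $0<\chi<1$, and every value in $(0,1)$ occurs for some $z$.*

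*(c) Such an interval is empty with probability $e^{-\mathcal P(z)\ell+o(\ell)}$ as $\ell\to\infty$, and $\mathcal P(z)>\rho(z)$.*

*Proof.* The two-point function is $\rho^2-Y$, where $Y=S^2-S'I$ for $\beta=1,4$ and $Y=S^2$ for $\beta=2$. Put $\mu_k=c_\beta\int p^kn\,dp/2\pi$. Its leading terms for $\beta=1,2,4$ are, respectively,

$$
\tfrac12\mu_2|s|,\qquad \mu_0\mu_2s^2,\qquad \tfrac1{12}(\mu_0\mu_4-\mu_2^2)s^4 .
$$

The last coefficient is positive by the Cauchy–Schwarz inequality. This proves (a).

The variance in (b) is $\ell(\rho-\int Y)+O(1)$. Integration by parts gives $\int S'I=-\int S^2+\delta_{\beta1}\rho$, and Parseval's identity then gives (19). The bounds on $\chi$ are clear, except for $\chi<1$ when $\beta=1$. In that case substitute $y=pe^{p^2/2}/2z$, so that $n=1/(1+y^2)$. The function $n(2n-1)$ has zero integral over $y>0$ and changes sign once, from positive to negative. Since $dp/dy$ is strictly decreasing there, $\int n(2n-1)\,dp>0$, as required.

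Dominated convergence gives $\chi\to1$ as $z\to0$, after the same substitution when $\beta=1$. As $z\to\infty$, $\int n\to\infty$. Meanwhile $\int n(1-n)$ stays bounded, because $|(\log\tau)'|\ge1$ for $|p|\ge2$. So $\chi\to0$, and continuity completes (b).

For (c), let $\psi$ be smooth, with $0\le\psi\le1$ and $\psi=1$ outside a compact set. For $0\le t\le1$ consider the weights

$$
W^{(t)}(\xi)=ze^{-\xi^2/L^2}\big(1-t+t\psi(\xi/\ell)\big)^2 .
$$

By (9), $\partial_t\log D[W^{(t)}]=\int r\,\partial_tW^{(t)}d\xi$. Let $\ell\to\infty$ with $L/\ell\to\infty$. Then $\eta\to0$ uniformly in $t$, so Lemma 1 and dominated convergence give

$$
\frac1\ell\log\frac{D[W^{(1)}]}{D[W^{(0)}]}\to\int\big[\mathcal P(z\psi(x)^2)-\mathcal P(z)\big]dx .
$$

Since $L$ may grow arbitrarily fast, this is also the limit of $\ell^{-1}\log\mathbb E\prod_i\psi(\xi_i/\ell)^2$ for $\mathcal X_{\beta,z}$. Approximating the indicator of the complement of $[0,1]$ from above and below by functions $\psi^2$ proves the gap formula. Finally $\chi<1$ makes $\rho(t)/t$ strictly decreasing, so $\mathcal P(z)>\rho(z)$. ∎

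The kernel conjectured in Ref. [10] is the low-temperature limit of (7). For large $z$, let $p_F$ be the largest root of $\tau=1$, and put $v_F=-(\log\tau)'(p_F)\sim2p_F$. Linearizing $\log\tau$ at $\pm p_F$ changes $n$ by $O(p_F^{-3})$ in $L^1$. Hence, uniformly in $s$,

$$
S(s)=c_\beta\,\frac{\sin p_Fs}{v_F\sinh(\pi s/v_F)}+O(p_F^{-3}). \tag{20}
$$

At intermediate coupling the factors $p^{\mp2}$ in (6) cannot be neglected.

We now exchange the roles of $H$ and $U$, as was also done in Ref. [3]. Take $V(x)=x^2$ and diagonalize $U$ by an orthogonal, unitary or symplectic matrix$^{[1]}$. Let $e^{i\theta_j}$ be its eigenvalues, and put $d_{ij}=|e^{i\theta_i}-e^{i\theta_j}|$. In this basis the commutator term in (1) is $b\sum_{i,j}d_{ij}^2|H_{ij}|^2$. Given $\theta$, the entries $H_{ij}$ with $i\le j$ are therefore independent centred Gaussians, with

$$
\mathbb E H_{ii}^2=\frac12,\qquad \mathbb E|H_{ij}|^2=\frac{\beta}{4(1+b\,d_{ij}^2)}\quad(i\ne j). \tag{21}
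$$

Integrating them out leaves Gaudin's gas$^{[18]}$ with exponent $\beta$:

$$
P(\theta)\propto\prod_{i<j}\left(\frac{d_{ij}^2}{1+b\,d_{ij}^2}\right)^{\beta/2}. \tag{22}
$$

The next theorem says that (21) is a critical power-law band matrix, and that no average over its sites is needed.

**Theorem 4.** *Let $N/L\to\gamma\in(0,\infty)$. Draw $\theta$ from (22), label it in cyclic order, and let $H$ be the matrix (21).*

*(a) With probability tending to one, uniformly over all pairs at cyclic distance at least $(\log N)^3$,*

$$
\mathbb E\big[\,|H_{ij}|^2\,\big|\,\theta\,\big]=\frac{\beta}{4}\;\frac{1+o(1)}{1+\Big(\dfrac{N}{\pi\mathsf b}\sin\dfrac{\pi(i-j)}N\Big)^2},\qquad \mathsf b=\frac N{2\pi\sqrt b}. \tag{23}
$$

*The bandwidth $\mathsf b$ has a finite limit, which can be any positive number.*

*(b) For every real $E$, the conditional law of the points $L(x_i-E)$ given $\theta$ converges in probability to that of $\mathcal X_{\beta,z}$. Here $z=z_0e^{-E^2}$, with $z_0$ given by (8).*

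*Proof.* (a) Start the labelling at a uniformly chosen site. The gaps $\omega_j=\theta_{j+1}-\theta_j$ then have a cyclically invariant density on the simplex $\sum_j\omega_j=2\pi$, proportional to $\exp[-\sum_{i<j}\Phi(\theta_j-\theta_i)]$. Here

$$
\Phi(\theta)=\frac\beta2\log\Big(1+\frac1{bd^2}\Big),\qquad d=2\sin\frac\theta2 .
$$

The function $\log(1+e^y)$ is convex and increasing, and $(\log d^{-2})''=2/d^2$. So on $(0,2\pi)$,

$$
\Phi''(\theta)\ge\frac{\beta}{d^2(1+bd^2)}\ge\frac1{\theta^2(1+b\theta^2)} .
$$

The gap density is therefore log-concave. Each gap has mean $2\pi/N$, so its $k$th moment is $O(N^{-k})$. Keep only nearest neighbours in the Hessian and apply the Brascamp–Lieb variance inequality$^{[19]}$. Since $b=O(N^2)$, it gives

$$
\mathrm{Var}(\omega_1+\dots+\omega_k)\le k\,\mathbb E\big[\omega_1^2(1+b\omega_1^2)\big]\le Ck/N^2 .
$$

These sums are log-concave, so they have exponential tails on the scale of their standard deviation. A union bound shows that, with probability tending to one,

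$$
|\theta_{j+k}-\theta_j-2\pi k/N|\le C\sqrt k\,\log N/N\qquad\text{for all } j \text{ and all } k\le N/2 .
$$

This proves (23).

(b) Let $f\ge0$ be continuous and compactly supported. For a point configuration $\{\xi_i\}$ put

$$
X(s)=\exp\Big[-\sum_if(\xi_i-s)\Big],\qquad \bar X_\ell=\frac1\ell\int_0^\ell X(s)\,ds .
$$

Let $\mathsf m$ be the mean of $X(0)$ for $\mathcal X_{\beta,z}$, and take $\xi_i=L(x_i-E)$. Translating the $\xi_i$ by $s$ amounts to adding $s/L$ to the $N$ independent diagonal entries. For every $\theta$, this changes the law (21) by at most $C|s|\sqrt N/L$ in total variation. Hence

$$
\mathbb E\,\big|\,\mathbb E[X(0)\mid\theta]-\mathsf m\,\big|\le C\ell N^{-1/2}+\big(\mathbb E(\bar X_\ell-\mathsf m)^2\big)^{1/2}.
$$

The last expectation is taken in the full ensemble (1). By Theorem 2 it converges to the variance of $\bar X_\ell$ for $\mathcal X_{\beta,z}$.

Since $K(s)\to0$, the series for $\mathbb E[X(0)X(s)]$ factorizes term by term as $|s|\to\infty$, and tends to $\mathsf m^2$. That variance therefore tends to zero as $\ell\to\infty$. So every conditional Laplace functional converges in probability, which is (b). ∎

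Two limits of these results should be stated. They do not solve the $O(N)$-averaged model of Ref. [9], which is a different ensemble. Nor does Theorem 4 cover exactly equally spaced sites, which are atypical for (22).

We expect the same processes for equally spaced sites, with $z$ fixed by the actual level density, but we have not proved this. There is perturbative evidence for $\beta=2$. Expanding (19) gives

$$
\chi=1-\sqrt{2\pi}\,\rho+4\pi\Big(\frac2{\sqrt3}-1\Big)\rho^2+\dots .
$$

At the centre of a narrow equally spaced band, $\rho\approx\sqrt\pi\,\mathsf b$, and this expansion reproduces both virial coefficients of Ref. [7]. The second-order discrepancy with the MNS ensemble reported there disappears when the models are compared at equal level density instead of equal $b$.

In summary, choosing the preferred basis from Dyson's circular ensembles gives a solvable critical model in each symmetry class. For $b$ of order $N^2$, all local correlations follow from the occupation numbers (6), and the confining potential enters only through $z$. For the Gaussian potential, the same statistics hold for a typical frozen choice of sites. They are then the exact level statistics of real, complex and quaternion inverse-square band matrices with independent entries, at any fixed bandwidth.
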